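\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lcc}{\mathcal{L}'}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Pibar}{\overline{\Pi}}
\newcommand{\nxt}{\mathit{next}}

\title{Maximum Weight Stable Matching via Ideal Cuts:\\
A Short Proof with One Edge per Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mai and Vazirani on maximum weight stable matchings, in their setting of $n$ boys and $n$ girls with complete strict preferences and arbitrary rational weights. From one sequence of rotations we build a DAG with at most one edge for each boy-girl pair, and we show directly that its ideal cuts are the stable matchings. One maximum flow computation then yields:
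\begin{itemize}
\item a maximum weight stable matching, by a combinatorial polynomial time algorithm;
\item the meta-rotation poset, which generates exactly the sublattice of maximum weight stable matchings;
\item the boy-optimal and girl-optimal matchings of this sublattice.
\end{itemize}
The only results we assume are the Gale--Shapley theorem and the algorithmic max-flow min-cut theorem. The lattice of stable matchings and its representation by the rotation poset are obtained as consequences.
\end{abstract}

\section{Introduction}

The algorithm of Gale and Shapley \cite{GS62} finds the stable matching that is best for the boys. Irving, Leather and Gusfield \cite{ILG87} discovered that a fairer objective can be optimized by the network flow methods of Ford and Fulkerson \cite{FF56}. For arbitrary weights on pairs, Mai and Vazirani \cite[Theorems 4--6]{MV18} proved the following.
\begin{itemize}
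\item Maximum weight stable matching reduces to maximum weight ideal cut in a DAG, and has a combinatorial polynomial time algorithm.
\item The maximum weight stable matchings form a sublattice $\Lcc$ of the lattice $\Lc$ of all stable matchings.
\item In polynomial time, the rotations can be grouped into a poset of \emph{meta-rotations} that generates $\Lcc$.
\end{itemize}

In the known proofs of these statements, most of the work lies in the structure theory of stable matchings that precedes the flow computation. In this paper we prove all three without assuming any of that theory. The statements and the algorithmic ingredients are known; our contribution is the proof.

\subsection{Problem definitions}

An instance of the \emph{maximum weight stable matching problem} has a set $B$ of $n$ boys and a set $G$ of $n$ girls. Each agent ranks all agents of the other side, without ties, and each pair $bg$ has a weight $w_{bg}\in\mathbb{Q}$. We seek a stable matching $M$ for which $w(M)=\sum_{bg\in M}w_{bg}$ is largest.

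Let $\Gamma$ be a directed graph, possibly with parallel edges, with two distinguished vertices $s$ and $t$ and rational edge weights of either sign. A \emph{cut} is a set $S$ of vertices with $s\in S$ and $t\notin S$. Its weight $w(S)$ is the total weight of the edges leaving it. A cut is \emph{ideal} if no edge enters it. The \emph{maximum weight ideal cut problem} asks for an ideal cut of largest weight, given a DAG in which every vertex lies on an $s$-$t$ path.

\subsection{Overview of results and technical ideas}

Start from the boy-optimal matching and eliminate rotations, in any order, until none is exposed. During this \emph{sweep}, boys move down their lists and girls move up. The vertices of our DAG are the moments of the sweep. The edge of a pair $bg$ runs from the moment when $g$ first has $b$ or better to the moment when $b$ first has someone worse than $g$.

The successive partnerships of each agent form an $s$-$t$ path, so a cut that crosses each of these paths once selects a matching. The reduction (Theorem~\ref{thm:reduction}) consists of two facts about such cuts.
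\begin{itemize}
\item A pair blocks the selected matching exactly when its edge enters the cut (Lemma~\ref{lem:block}). This is read off from the definition of the edge.
\item Every stable matching $M$ is selected by such a cut (Lemma~\ref{lem:key}). The cut consists of $s$ and those steps that move boys who are still better off than in $M$.
\end{itemize}
The saving comes from comparing $M$ with one \emph{fixed} sweep, which need not pass through $M$. We never compare two sequences of rotations or reorder one, and the reduction does not require that meets and joins exist.

Maximum weight ideal cuts are minimum cuts for suitably complemented weights (Theorem~\ref{thm:cuts}). Together with the reduction, this gives the algorithm, the sublattice and a poset representing it. One further lemma (Lemma~\ref{lem:rot}) identifies our DAG with the rotation poset, so that the main theorem (Theorem~\ref{thm:main}) can be stated in the terms of \cite{MV18}.

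\subsection{Related results}

Polynomial solvability follows from the linear programs of Vande Vate \cite{VV89} and Rothblum \cite{Rot92}. We know of two combinatorial routes. We compare them with ours by what has to be proved beyond the Gale--Shapley theorem and network flows.

The first route is that of \cite{ILG87}, and it works for arbitrary weights; Karzanov \cite{Kar23} gives a concise account. It rests on the theory of Irving and Leather \cite{IL86}. One proves that stable matchings form a lattice, that all maximal chains use the same rotations, that closed sets of the precedence order correspond to stable matchings, and that this order can be computed. One then weights the rotations and applies Picard's closure algorithm \cite{Pic76}. Mai and Vazirani assume the same theory, and solve their cut problem through linear programming duality. Cai and Thomas \cite{CT19} shortened the theory by starting, as we do, from a digraph read off one maximal chain. Their proof uses the lattice theorem, a characterization of covering pairs in the lattice, and an exchange argument for adjacent rotations. We need none of these three.

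The second route uses rings of sets \cite[Chapter 2]{GI89}. Its most direct form is due to Fleiner, Frank and Kir\'aly \cite{FFK24}. They assume the lattice theorem, and use a Gale--Shapley run on a modified instance to decide whether a pair is stable and to find the girl-best stable matching containing it. These matchings, one per stable pair, encode the lattice in a digraph with $O(n^4)$ edges. This route represents all optimal matchings but says nothing about rotations, so the statement on meta-rotations needs rotation theory in addition. Our proof uses one Gale--Shapley run, one sweep and at most $n^2$ edges, and covers that statement too.

We borrow several ideas. The sweep is Gusfield's \cite{Gus87}, and our edges between rotations are essentially the two types of edges of his sparse digraph (see also \cite[Chapter 3]{GI89}), here given by a single rule. A chain of rotations for each agent is used in \cite{KOW18}. Charging a pair's weight between the rotations that create and destroy it is from \cite{MV18}. Treating stable pairs as edges of $s$-$t$ paths, with capacities given by their costs, is from \cite{FFK24}. The proof of Lemma~\ref{lem:key} combines the classical counting argument for the opposed interests of the two sides \cite{Knu76,GI89} with Irving's all-or-nothing property of rotations \cite{Irv85}; arguments of this kind also appear in \cite[Chapter 2]{GI89} and \cite[Section 3]{Kar23}. What we believe to be new is that these two arguments, applied along one fixed sweep, produce the cut of an arbitrary stable matching and so make the rest of the theory unnecessary.

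We claim no novelty for Section~\ref{sec:cuts}. It combines the initial flow of \cite{MV18}, infinite capacities as in \cite{Pic76}, and the description of all minimum cuts by Picard and Queyranne \cite{PQ80}. The results of \cite{MV18} on the ideal cut polytope are not needed for the main theorem, and we do not treat them.

\section{Preliminaries}

\subsection{Stable matchings}

We write $x>_a y$ if agent $a$ prefers $x$ to $y$, and $x\ge_a y$ if $x>_a y$ or $x=y$. All matchings are perfect, and $M(a)$ is the partner of $a$ in $M$. A pair $bg$ \emph{blocks} $M$ if $g>_b M(b)$ and $b>_g M(g)$. A matching is \emph{stable} if no pair blocks it; equivalently,
\begin{equation}\label{eq:stable}
g\ge_b M(b)\ \Longrightarrow\ M(g)\ge_g b \qquad\text{for all pairs } bg.
\end{equation}
We say that $M$ \emph{dominates} $M'$ if $M(b)\ge_b M'(b)$ for all boys $b$. The \emph{meet} $M\wedge M'$ assigns each boy the better of his two partners, and the \emph{join} $M\vee M'$ assigns him the worse. We do not assume that these assignments are matchings.

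\begin{fact}[\cite{GS62}]\label{fact:gs}
There is a stable matching $M_0$, called boy-optimal, that dominates every stable matching. The deferred acceptance algorithm finds it in $O(n^2)$ time.
\end{fact}

\subsection{Rotations}

Let $M$ be stable. For a boy $b$, let $s_M(b)$ be his favorite among the girls $g$ with $b>_g M(g)$, and let $\nxt_M(b)=M(s_M(b))$. Both are undefined if there is no such girl. A \emph{rotation exposed in $M$} is a cycle $\rho$ of the partial map $\nxt_M$, recorded as the cyclic list of the $M$-pairs of its boys.

\emph{Eliminating} $\rho$ gives each of its boys $b$ the partner $s_M(b)$ and leaves the other boys in place. This permutes the girls of $\rho$, so the result $M/\rho$ is a matching. Each girl of $\rho$ becomes strictly better off. Since $M$ is stable, each boy of $\rho$ becomes strictly worse off.

\begin{lemma}\label{lem:step}
Let $N=M/\rho$. If $g>_b N(b)$, then $M(g)\ge_g b$. In particular, $N$ is stable.
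\end{lemma}

\begin{proof}
The first claim follows from the definition of $s_M(b)$ if $b$ is in $\rho$, and from \eqref{eq:stable} if he is not. The second follows because $N(g)\ge_g M(g)$.
\end{proof}

A rotation $\rho'$ \emph{precedes} $\rho$ if every sequence of eliminations that starts at $M_0$ and ends with $\rho$ exposed contains $\rho'$. The rotations exposed in stable matchings, with this relation, form the \emph{rotation poset} $\Pi$. We assume nothing about $\Pi$, and it plays no role before Section~\ref{sec:meta}.

\subsection{Flows}

\begin{fact}[\cite{FF56,EK72}]\label{fact:flow}
In a network with capacities in $[0,\infty]$ that has a cut of finite capacity, the maximum value of an $s$-$t$ flow equals the minimum capacity of a cut. The shortest augmenting path algorithm finds a maximum flow in strongly polynomial time.
\end{fact}

\section{Maximum Weight Ideal Cuts: One Flow Computation}
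\label{sec:cuts}

Let $\Gamma$ be an edge-weighted digraph that has an ideal cut. Suppose we are given a family $\Pc$ of $s$-$t$ paths covering all vertices and all edges of positive weight. Every instance of the maximum weight ideal cut problem is of this kind: $\{s\}$ is an ideal cut, and we may take one path through each edge.

\subsection{Complementing the weights}

Let $K=\max_e|w_e|$, and let $p_e$ be the number of paths of $\Pc$ that use $e$. Give each edge $e$ the capacity $Kp_e-w_e\ge 0$, and add its reverse with infinite capacity.

\begin{lemma}\label{lem:mincut}
The minimum cuts of this network are the maximum weight ideal cuts of $\Gamma$.
\end{lemma}

\begin{proof}
A cut has finite capacity if and only if it is ideal. Every $s$-$t$ path of $\Gamma$ leaves an ideal cut $S$ exactly once, so the capacity of $S$ is $K|\Pc|-w(S)$.
\end{proof}

\subsection{Describing all optimal cuts}

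Compute a maximum flow. The capacity of any cut equals the value of the flow plus the residual capacity leaving the cut. Hence a cut is minimum if and only if no edge of positive residual capacity leaves it. Let $H$ be $\Gamma$ together with the reverses of all edges of positive residual capacity. By Lemma~\ref{lem:mincut}, the ideal cuts of $H$ are exactly the maximum weight ideal cuts of $\Gamma$.

The ideal cuts of any digraph are closed under union and intersection, and each is a union of strongly connected components. Shrink the components of $H$ to obtain a DAG $D$, whose distinguished vertices are the components $\sigma\ni s$ and $\tau\ni t$. Every vertex of $H$ lies on an $s$-$t$ path, so no edge of $D$ enters $\sigma$ or leaves $\tau$. We have proved:

\begin{theorem}\label{thm:cuts}
For $\Gamma$ and $\Pc$ as above, one maximum flow computation yields a DAG $D$ whose ideal cuts, with components expanded, are exactly the maximum weight ideal cuts of $\Gamma$. These cuts are closed under union and intersection. The smallest is $\sigma$ and the largest is the complement of $\tau$.
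\end{theorem}

\section{Maximum Weight Stable Matchings}

\subsection{The reduction}
\label{sec:reduction}

Starting from $M_0$, and as long as some rotation $\rho_i$ is exposed in $M_{i-1}$, set $M_i=M_{i-1}/\rho_i$. By Lemma~\ref{lem:step} all these matchings are stable. Boys only move down their lists and girls only move up, so this sweep stops after $k<n^2$ steps, at a matching $M_k$ in which no rotation is exposed. Call a pair \emph{visited} if it belongs to some $M_i$.

The graph $\Gamma$ has vertices $0,1,\dots,k+1$, with $s=0$ and $t=k+1$. Each pair $bg$ gives an edge $e_{bg}$ from $u_{bg}$ to $v_{bg}$, where
\[
u_{bg}=\min\{i: M_i(g)\ge_g b\},\qquad
v_{bg}=\min\{i: g>_b M_i(b)\},\qquad \min\emptyset=k+1 .
\]
The weight of $e_{bg}$ is $w_{bg}$ if $bg$ is visited, and $0$ otherwise.

If $1\le v_{bg}\le k$, then $u_{bg}<v_{bg}$ by Lemma~\ref{lem:step}. If $v_{bg}=0$, then $u_{bg}=0$ by \eqref{eq:stable}. Thus every edge goes from a smaller vertex to a larger one, apart from loops at $s$ and $t$. Loops cross no cut and we discard them, so $\Gamma$ is a DAG.

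A visited pair $bg$ belongs to $M_i$ exactly for $u_{bg}\le i<v_{bg}$. Hence the edges of the visited pairs containing an agent $a$ form an $s$-$t$ path $P_a$, which lists the successive partners of $a$. Its inner vertices are the steps $i$ at which $\rho_i$ moves $a$. The boys' paths cover all vertices and all edges of visited pairs.

Call a cut $S$ \emph{consistent} if no edge of a visited pair enters it. Such a cut meets each $P_a$ in an initial segment, so exactly one edge of $P_a$ leaves it. Therefore
\[
M_S=\{bg: bg \text{ is visited and } e_{bg}\text{ leaves } S\}
\]
is a matching, and $w(M_S)=w(S)$.

\begin{lemma}\label{lem:block}
For every consistent cut $S$ and every pair $bg$,
\[
g>_b M_S(b)\iff v_{bg}\in S
\qquad\text{and}\qquad
M_S(g)\ge_g b\iff u_{bg}\in S .
\]
Hence $bg$ blocks $M_S$ if and only if $e_{bg}$ enters $S$.
\end{lemma}

\begin{proof}
Let $j$ be the last vertex of $P_b$ in $S$, so that $M_S(b)=M_j(b)$. Since $b$ only moves down, $g>_b M_j(b)$ holds if and only if $v_{bg}\le j$. The vertex $v_{bg}$ is $s$, $t$, or a step that moves $b$, so it lies on $P_b$. Thus $v_{bg}\le j$ is equivalent to $v_{bg}\in S$. The second equivalence follows in the same way, since $g$ only moves up and $u_{bg}$ lies on $P_g$.
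\end{proof}

\begin{lemma}\label{lem:key}
Every stable matching $M$ equals $M_S$ for some consistent cut $S$.
\end{lemma}

\begin{proof}
For $0\le i\le k$, let
\[
B_i=\{b: M_i(b)>_b M(b)\},\qquad G_i=\{g: M(g)>_g M_i(g)\}.
\]
Since $M$ is stable, $M_i$ maps $B_i$ into $G_i$. Since $M_i$ is stable, $M$ maps $G_i$ into $B_i$. Both maps are injective, so both are bijections.

Let $b\in B_i$. Then $M(b)\in G_i$, that is, $M(b)$ prefers $b$ to her partner in $M_i$. So $g=s_{M_i}(b)$ exists, and
\begin{equation}\label{eq:noskip}
s_{M_i}(b)\ge_b M(b).
\end{equation}
By \eqref{eq:stable}, $M(g)\ge_g b>_g M_i(g)$. Hence $g\in G_i$, and $\nxt_{M_i}(b)=M_i(g)\in B_i$.

Thus $\nxt_{M_i}$ maps $B_i$ into itself. It follows that $B_k=\emptyset$, since otherwise $B_k$ would contain a cycle of $\nxt_{M_k}$. It also follows, for $1\le i\le k$, that $B_{i-1}$ contains all the boys of $\rho_i$ or none of them. Let $S$ consist of $s$ and the steps $i$ for which it contains all of them.

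Fix a boy $b$, and let $j$ be the first index with $b\notin B_j$, so that $M(b)\ge_b M_j(b)$. The reverse inequality holds as well: if $j=0$, by Fact~\ref{fact:gs}; if $j>0$, by \eqref{eq:noskip}, because $b\in B_{j-1}$ and $\rho_j$ moves him. So $j$ is a vertex of $P_b$ and $M_j(b)=M(b)$. An inner vertex $i$ of $P_b$ is in $S$ if and only if $b\in B_{i-1}$, which means $i\le j$. Hence no edge of $P_b$ enters $S$, and the edge of $P_b$ leaving $S$ is that of the pair $bM(b)$. As this holds for every boy, $S$ is consistent and $M_S=M$.
\end{proof}

Lemmas~\ref{lem:block} and~\ref{lem:key} give:

\begin{theorem}\label{thm:reduction}
The map $S\mapsto M_S$ is a weight-preserving bijection from the ideal cuts of $\Gamma$ to the stable matchings. In particular, it takes the maximum weight ideal cuts onto the maximum weight stable matchings. For ideal cuts $S$ and $S'$, the matching $M_S$ dominates $M_{S'}$ if and only if $S\subseteq S'$, and
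\[
M_{S\cap S'}=M_S\wedge M_{S'},\qquad M_{S\cup S'}=M_S\vee M_{S'}.
\]
\end{theorem}

\begin{proof}
Ideal cuts are consistent. By Lemma~\ref{lem:block}, a consistent cut $S$ is ideal if and only if $M_S$ is stable. By Lemma~\ref{lem:key}, every stable matching arises in this way. Finally, the boys' paths cover all vertices, and a longer initial segment of $P_b$ in the cut gives $b$ a strictly worse partner. This proves injectivity and the claims on dominance, meet and join.
\end{proof}

\subsection{The sublattice and its meta-rotations}
\label{sec:meta}

Apply Theorem~\ref{thm:cuts} to $\Gamma$, with the boys' paths as $\Pc$. The edge of a visited pair $bg$ then has capacity $K-w_{bg}$, and all other edges of $\Gamma$ have capacity $0$. Combining this with Theorem~\ref{thm:reduction}, we obtain:

\begin{theorem}\label{thm:sublattice}
The stable matchings form a distributive lattice $\Lc$ under $\wedge$ and $\vee$. Those of maximum weight form a sublattice $\Lcc$, which is isomorphic to the lattice of ideal cuts of $D$.
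\end{theorem}

It remains to express this in terms of rotations. Call a step $i\in\{1,\dots,k\}$ \emph{available} at an ideal cut $S$ of $\Gamma$ if $i\notin S$ and $S\cup\{i\}$ is ideal.

\begin{lemma}\label{lem:rot}
For an ideal cut $S$, the rotations exposed in $M_S$ are exactly the $\rho_i$ with $i$ available at $S$. For each of them, $M_S/\rho_i=M_{S\cup\{i\}}$.
\end{lemma}

\begin{proof}
Let $i$ be available. If $\rho_i$ moves $a$, then $i$ is the first vertex of $P_a$ outside $S$, so $M_S(a)=M_{i-1}(a)$ and $M_{S\cup\{i\}}(a)=M_i(a)$. Every other agent has the same partner in $M_S$ and $M_{S\cup\{i\}}$.

Let $b$ be a boy of $\rho_i$. The girl $M_i(b)$ is also moved by $\rho_i$, so she prefers $b$ to her partner in $M_S$. Any girl $g>_b M_i(b)$ has $v_{bg}\in S\cup\{i\}$, by Lemma~\ref{lem:block}. Both cuts are ideal and there is no loop at $i$, so $u_{bg}\in S$, that is, $M_S(g)\ge_g b$. Hence $s_{M_S}(b)=M_i(b)$. So $\rho_i$ is exposed in $M_S$, and eliminating it gives $M_{S\cup\{i\}}$.

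Conversely, let $\rho$ be exposed in $M_S$. By Lemma~\ref{lem:step} and Theorem~\ref{thm:reduction}, $M_S/\rho=M_{S'}$ for an ideal cut $S'\supsetneq S$. The least $i\in S'\setminus S$ is available at $S$, because edges go from smaller to larger vertices. The boys of $\rho_i$ have different partners in $M_S$ and $M_{S'}$, so they belong to $\rho$. Two cycles of $\nxt_{M_S}$ that share a boy are equal, so $\rho=\rho_i$.
\end{proof}

Thus $\rho_1,\dots,\rho_k$ are all the rotations of the instance. They are distinct, since the sweep breaks no pair twice. The sequences of eliminations from $M_0=M_{\{s\}}$ are exactly the ways of growing an ideal cut from $\{s\}$, one vertex at a time, in a topological order. The smallest ideal cut at which $j$ is available is the set of proper ancestors of $j$. Hence $\rho_i$ precedes $\rho_j$ if and only if $i$ is a proper ancestor of $j$ in $\Gamma$. In other words, $\Pi$ is the reachability order of $\Gamma$ on $\{1,\dots,k\}$, and $M_S$ results from $M_0$ by eliminating the rotations in $S$ in any topological order of $\Pi$.

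Following \cite{MV18}, call the vertices of $D$ \emph{meta-rotations}, and call the reachability order of $D$ the \emph{meta-rotation poset} $\Pibar$. Each rotation lies in exactly one meta-rotation. A subset of $\Pibar$ is \emph{closed} if it contains all predecessors of its members. It \emph{generates} the matching obtained from $M_0$ by eliminating all its rotations in a topological order of $\Pi$.

\begin{theorem}\label{thm:main}
Given $n$ boys and $n$ girls with complete strict preferences, and rational weights on the pairs, a combinatorial strongly polynomial algorithm finds a maximum weight stable matching and the meta-rotation poset $\Pibar$. Every closed subset of $\Pibar$ that contains $\sigma$ and omits $\tau$ generates a maximum weight stable matching, and every maximum weight stable matching is generated by exactly one such subset.
\end{theorem}

\begin{proof}
These subsets are the ideal cuts of $D$. By Theorem~\ref{thm:cuts}, they expand to exactly the maximum weight ideal cuts $S$ of $\Gamma$. By Lemma~\ref{lem:rot}, the subset that expands to $S$ generates $M_S$. Theorem~\ref{thm:reduction} now gives the bijection, and $M_\sigma$ is a maximum weight stable matching.

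The sweep has fewer than $n^2$ steps, each taking $O(n^2)$ time by inspection of the preference lists. The graph $\Gamma$ has $O(n^2)$ vertices and at most $n^2$ edges, and is read off the sweep. The remaining work is one maximum flow computation and one computation of strongly connected components.
\end{proof}

The sweep can be implemented in $O(n^2)$ time \cite{Gus87}. One pass over each preference list then gives all the $u_{bg}$ and $v_{bg}$, so the flow computation dominates the running time.

\paragraph{Agreement with the original construction.}
The DAG of \cite{MV18} is $\Pi$ with a source and a sink added, so it has the same ideal cuts as $\Gamma$. It places $w_{bg}$ on each edge of a path from $u_{bg}$ to $v_{bg}$. Such a path leaves an ideal cut once if $e_{bg}$ does, and otherwise not at all. The cut weights therefore agree, up to a constant for the pairs common to all stable matchings, which are omitted there. So the correspondence between optimal cuts and optimal matchings holds for that DAG too.

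The poset $\Pibar$ is also the same, because it is determined by the optimal cuts. Indeed, the set of vertices that reach a vertex $y$ in $H$ is either an ideal cut of $H$ or the whole vertex set. Hence $x$ reaches $y$ if and only if every optimal cut containing $y$ contains $x$.

\subsection{Further consequences}

\subsubsection{The extreme matchings of $\Lcc$}

By Theorem~\ref{thm:reduction}, smaller cuts are better for the boys. Girls move up along their paths, so larger cuts are better for the girls. Theorem~\ref{thm:cuts} therefore gives:

\begin{lemma}
The closed subset $\{\sigma\}$ generates the boy-optimal matching of $\Lcc$, and $\Pibar\setminus\{\tau\}$ generates the girl-optimal matching of $\Lcc$.
\end{lemma}

\subsubsection{Two objectives}

Given weights $w^{(1)}$ and $w^{(2)}$, the \emph{bi-objective problem} asks to maximize $w^{(2)}$ among the stable matchings that maximize $w^{(1)}$. Build the graph $H\supseteq\Gamma$ of Section~\ref{sec:cuts} for $w^{(1)}$. Its ideal cuts correspond to the $w^{(1)}$-optimal stable matchings. Give the edge of each visited pair $bg$ the weight $w^{(2)}_{bg}$, and give all other edges of $H$ weight $0$. Section~\ref{sec:cuts} does not require acyclicity, so it applies to $H$, again with the boys' paths as $\Pc$. Hence:

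\begin{lemma}
Two maximum flow computations yield a DAG whose ideal cuts correspond bijectively to the solutions of the bi-objective problem.
\end{lemma}

\end{document}
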